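# A Direct Proof of the Interpolation Theorem for Convex-area-wise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Lyu and Li that convex-area-wise linear functions (CALF) interpolate every finite dataset and are not all differences of max-affine functions. The proof puts a small cube around each data point, uses no lemma, and keeps the full statement. It also repairs the original proof, which relies on a false inclusion between function classes. The accompanying algorithmic claim is treated separately. It fails as printed, and a deterministic replacement within the claimed time bound is proved in fixed dimension under additional assumptions.

## 1 Introduction

Convex-area-wise linear regression (CALR) models a dataset by one linear function on each of several disjoint convex areas and a default linear function elsewhere. It was proposed by Lyu and Li [6]. Their main structural result, Theorem 1 of [6], states that these models fit every finite dataset exactly, and that some of them lie outside the class PLDC of differences of max-affine functions.

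The proof in [6] is the only one known to the present author. It imports the PLDC interpolation theorem of Siahkamari et al. [9, Proposition 3], which is obtained by adding and subtracting a quadratic function. It then decomposes two max-affine functions into cells and intersects the two decompositions. This route has three drawbacks.

1. It first solves a harder problem, continuous interpolation, although CALF requires no continuity.
2. For $n$ data points, it describes up to $n^2$ areas by $2(n-1)$ inequalities each.
3. These areas share boundary points, while the definition requires them to be disjoint. In fact the inclusion $PLDC\subset CALF$ is false in dimension $d\ge2$.

The proof below isolates the data points instead. This device is folklore. For example, Mücke and Steinwart [8] use small cubes around sample points to make histogram rules interpolate. Lyu and Li also remark, in their closing discussion of over-fitting, that one local model per point gives zero error, but they do not use this to prove their theorem.

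The contributions are the following.

- Theorem 1 of [6] is proved at full strength from the definitions alone, using at most $n$ areas with $2d$ inequalities each (Theorem 1).
- The inclusion used in the original proof is disproved (Proposition 1).
- The algorithm casCALR of [6] is shown never to return on a valid seven-point input, so its time bound [6, Theorem 3] cannot hold as printed (Proposition 2). A replacement is analyzed by the pigeonhole principle under stated extra assumptions (Theorems 2 and 3).

Section 2 contains the definitions and the complete proof of the main theorem. Section 3, which that proof does not need, treats the algorithmic claim. Section 4 concludes, and the appendices verify the two counterexamples.

## 2 Preliminaries and Problem Definition

This section recalls the two function classes, proves the interpolation theorem, and states the regression problem. As in [6], a linear function may have a constant term.

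### 2.1 Convex-area-wise Linear Function

**Definition 1 (CALF [6]).** A *convex area* is an intersection of finitely many closed half-spaces of $\mathbb R^d$. A function $f:\mathbb R^d\to\mathbb R$ belongs to $CALF$ if there are pairwise disjoint convex areas $C_1,\dots,C_M$ and linear functions $f_0,\dots,f_M$ such that $f=f_i$ on $C_i$ for $0\le i\le M$. Here $C_0=\mathbb R^d-\bigcup_{i\ge1}C_i$ is the *default region*.

**Definition 2 (PLDC [9]).** A function belongs to $PLDC$ if it equals $\max_{s\le K}u_s-\max_{s\le K}v_s$ for finitely many linear functions $u_s,v_s$.

**Theorem 1.** *Let $d\ge1$, and let $D=\{(x_i,y_i)\mid 1\le i\le n\}\subset\mathbb R^d\times\mathbb R$ satisfy $y_i\ne y_j\Rightarrow x_i\ne x_j$. Then some $f\in CALF$ has $f(x_i)=y_i$ for every $i$. Moreover, $CALF$ contains a function that is not in $PLDC$.*

*Proof.* After deleting repeated pairs, the $x_i$ are distinct. Choose $r>0$ with $2r<\|x_i-x_j\|_\infty$ for all $i\ne j$. The cubes
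$$C_i=x_i+[-r,r]^d$$
are pairwise disjoint, and each is an intersection of $2d$ closed half-spaces. Let $f$ be the constant $y_i$ on $C_i$ and $0$ elsewhere. Then $f\in CALF$ and $f(x_i)=y_i$.

For $D=\{(0,1)\}$, this $f$ is the indicator of a cube, which is discontinuous. Every PLDC function is continuous, so this $f$ is not in $PLDC$. ∎

In [6], functions may also be defined on a subset $\Omega\subset\mathbb R^d$ containing the data. Restricting $f$ to $\Omega$ gives the interpolant in that case.

The next statement, proved in Appendix A, shows why the original route does not work under Definition 1.

**Proposition 1.** *For $d\ge2$, the PLDC function $g(z_1,\dots,z_d)=\max\{0,z_1,z_2\}$ is not in $CALF$.*

If areas were allowed to share boundaries, the inclusion would hold: a PLDC function is linear on each polyhedron where a fixed pair $u_s,v_t$ attains the two maxima. The proof of Theorem 1 is valid under either convention.

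### 2.2 Convex-area-wise Linear Regression

Let $DS=\{(x_i,y_i)\mid1\le i\le n\}$. Call $x$ the *site* of the point $(x,y)$, and say that $g$ *$t$-fits* this point if $|g(x)-y|<t$. Write $SSE(F)=\sum_i(F(x_i)-y_i)^2$.

**Definition 3 (CALR Problem [6]).**

**Input:** A dataset $DS$ and an integer $M$.

**Output:** A function in $CALF$ with $M$ convex areas that minimizes $SSE$.

For $A\subset DS$, let $\mathrm{lr}(A)$ be a least-squares linear fit to $A$, and let $e(A)$ be its sum of squared errors on $A$.

## 3 Algorithm and Analysis

This section fixes $d$, takes $M\ge1$, and puts $k=M+1$. Operations on real numbers have unit cost, so $\mathrm{lr}(A)$ and $e(A)$ take $O(|A|)$ time.

One sub-algorithm is needed. For finite sets of sites $X,Y$, let $\mathrm{sep}(X,Y)$ find a linear $\ell$ with $\ell\le-1$ on $X$ and $\ell\ge1$ on $Y$, or report that none exists. Such an $\ell$ exists exactly when the two convex hulls are disjoint. By Megiddo's theorem [7], a linear program with $m$ constraints and a fixed number of variables is solvable deterministically in $O(m)$ time. Thus sep takes $O(|X|+|Y|)$ time.

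### 3.1 Algorithms of CALR

Fix any norm $\|\cdot\|$ on the space of linear functions.

**Definition 4 (Convex-Area Separable [6]).** $DS$ is *$(M,\varepsilon,\delta)$-convex-area separable* if some $f\in CALF$, with pieces $(f_i,C_i)$ for $0\le i\le M$, $\varepsilon$-fits every point and has $\|f_i-f_j\|\ge\delta>0$ for $i\ne j$. As in [6], $\varepsilon>0$ is understood to be sufficiently small.

The points with sites in $C_i$ form the *class* $D_i$. Put $n'=\max_{i\ge1}|D_i|$. Theorem 3 of [6] claims that casCALR handles such data in expected time
$$O(q^{d+1}M^{d+2}nd+M^2nn'),\qquad 1/q=1-kd/n.$$
Appendix B proves the following obstruction.

**Proposition 2.** *For $d=M=1$ and every $0<\varepsilon\le1/20$, there is a separable dataset on which casCALR never returns. Its sites and underlying function do not depend on $\varepsilon$.*

The replacement needs a precise meaning of "sufficiently small". For linear $h$, put
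$$N(h)=\max\{\|h\|,|h(x_1)|,\dots,|h(x_n)|\}.$$
By equivalence of norms, there is $\Lambda\ge1$ such that $N(h)\le\Lambda\max_{x\in S}|h(x)|$ for every $h$ and every affinely independent set $S$ of $d+1$ sites. It depends only on the sites and the norm. Assume the following.

- **(A1)** Each class has more than $kd$ points, and any $d+1$ points of a class have affinely independent sites.
- **(A2)** $L:=(\delta/\varepsilon)^{1/3}\ge\max\{6\Lambda,\sqrt n\}$.

Condition (A2) quantifies the smallness of $\varepsilon$. Condition (A1) is not assumed in [6].

Algorithm 1 keeps two ideas of [6]: setting aside points that fit several models, and cutting off outside points one at a time. Testing an interpolant by the number of points it fits is the consensus test of RANSAC [1]. The threshold adapts the standard rule that a line containing many points must belong to every small line cover [2,3].

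**Algorithm 1: detCALR$(DS,M,\varepsilon,\delta)$**

1. Set $R\leftarrow DS$. For $r=k,k-1,\dots,1$:
   - Take any $rd+1$ points of $R$, and interpolate each $(d+1)$-subset whose sites are affinely independent.
   - Store one interpolant $g$ that $L\varepsilon$-fits more than $rd$ points of $R$.
   - Delete from $R$ all points that $g$ $L^2\varepsilon$-fits.
2. For each stored $g_i$, let $A_i$ consist of the points of $DS$ that are $L^2\varepsilon$-fitted by $g_i$ and by no other stored function. Let $K_i$ be the convex hull of their sites.
3. Apply sep to the sites of each pair $A_i,A_l$, and to each $A_i$ against each single point outside $A_i$. This decides which hulls meet, and finds the set $B_i$ of points with sites in $K_i$.
4. Call $j$ *admissible* if the hulls $K_i$, $i\ne j$, are pairwise disjoint. Choose an admissible $j$ minimizing $E_j=e(A_j)+\sum_{i\ne j}e(B_i)$.
5. For $i\ne j$, let $P_i$ be the intersection of the half-spaces $\{\ell\le-1\}$ or $\{\ell\ge1\}$ obtained for $A_i$ in Step 3. Return the function with $\mathrm{lr}(B_i)$ on $P_i$ and default $\mathrm{lr}(A_j)$. Give each point $(x,y)$ outside $A_j\cup\bigcup_{i\ne j}B_i$ an extra area $\{x\}$ with value $y$.

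**Theorem 2.** *On separable data satisfying (A1) and (A2), detCALR returns a function in $CALF$ whose $SSE$ is at most that of every CALF function with at most $M$ convex areas. It uses $M$ areas and at most $dM(M+1)$ extra one-point areas. If no point is $L^2\varepsilon$-fitted by two stored functions, there are no extra areas, and the CALR problem is solved exactly.*

*Proof.* Suppose $t\ge\varepsilon$ and a linear $g$ $t$-fits $d+1$ points of $D_i$. Then $|g-f_i|<2t$ at their sites, so
$$N(g-f_i)<2\Lambda t\le Lt/3.\tag{1}$$
This has two consequences.

- (a) $g$ $Lt$-fits all of $D_i$, because $Lt/3+\varepsilon\le Lt$.
- (b) If $t\le L^2\varepsilon$, then $g$ $t$-fits at most $d$ points of any other class $D_l$. Otherwise (1) would give $\|f_i-f_l\|<2Lt/3<\delta$.

*The functions.* At the start of round $r$, the set $R$ meets exactly $r$ classes, each in more than $rd$ points. For $r=k$ this is (A1). Given it for $r$, some $d+1$ of the chosen points belong to one class, and their interpolant passes the test by (a). Conversely, any $g$ that passes $L\varepsilon$-fits $d+1$ points of one remaining class $D_i$. By (a), it $L^2\varepsilon$-fits all of $D_i$. By (b), it $L^2\varepsilon$-fits at most $d$ points of every other class. This proves the claim for $r-1$.

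Label this function $g_i$. It follows that
$$A_i\subset D_i,\qquad |D_i-A_i|\le Md.\tag{2}$$

*The error.* Let $F\in CALF$ have at most $M$ convex areas. The underlying $f$ is one such function and has $SSE(f)<n\varepsilon^2$, so it suffices to consider $SSE(F)<n\varepsilon^2$. Then $F$ $L\varepsilon$-fits every point.

Counting the default, $F$ has at most $k$ regions. Hence for each $i$, some region $S_i$, with linear function $h_i$, contains $d+1$ sites of $D_i$. By (b), the $S_i$ are distinct, so they are all the regions of $F$. For a data point $(x,y)$ with $x\in S_i$, applying (1) to $g_i$ and $h_i$ gives
$$|g_i(x)-y|<N(g_i-h_i)+L\varepsilon<\tfrac23L^2\varepsilon+L\varepsilon\le L^2\varepsilon.$$
This point therefore lies in no $A_l$ with $l\ne i$. Thus the sites of each $A_i$ lie in $S_i$.

Let $S_j$ be the default region of $F$. Convexity gives $K_i\subset S_i$ for $i\ne j$. So $j$ is admissible, and $E_j\le SSE(F)$ by the definition of least squares.

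*The areas.* For any admissible $j$, the areas $P_i$, $i\ne j$, are pairwise disjoint, and the data in $P_i$ are exactly $B_i$. The output therefore belongs to $CALF$ and has $SSE\le E_j$. Only points outside $\bigcup_iA_i$ can need extra areas. Each is $L^2\varepsilon$-fitted by two stored functions, and by (2) there are at most $kMd$ of them. ∎

### 3.2 Analysis of Time Complexity

Since nothing is sampled, the analysis is a direct count.

**Theorem 3.** *Under the hypotheses of Theorem 2, detCALR runs in worst-case time $O(M^{d+2}n+Mnn')$.*

*Proof.* Each of the $k$ rounds tests at most $\binom{kd+1}{d+1}=O(M^{d+1})$ functions, in $O(n)$ time each.

The single-point calls to sep cost $O\big(\sum_i|A_i|(n-|A_i|)\big)$. For $i\ge1$, the summand is at most $nn'$. For $i=0$, (2) gives $n-|A_0|\le Mn'+Md\le2Mn'$. These calls therefore cost $O(Mnn')$.

All remaining work takes $O(Mn+M^3)$ time. ∎

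For comparison, Lauer [4] solves piecewise affine regression exactly on sites in general position, with no noise assumption. His regions come from a linear classifier, and his algorithm examines $O(n^{dk(k-1)/2})$ labelings for fixed $d$ and $k$. He studies the analogous problem without regions in [5].

## 4 Conclusion and Future Work

The interpolation theorem for CALF follows in full from one construction with disjoint cubes. Neither PLDC interpolation nor an inclusion between the two classes is needed.

The algorithmic claim of [6] is recovered here only in a corrected form. The replacement assumes (A1) and (A2), and it may add $O(M^2)$ areas, as the post-processing step of [6] also may. This paper does not settle whether the same time bound is attainable without (A1), or always with exactly $M$ areas.

## Appendix

### A Proof of Proposition 1

The convex areas of a CALF function are closed, disjoint and finite in number. Hence a small open ball $U$ about the origin meets at most one of them. There are therefore two linear functions such that the CALF function agrees with one of them at each point of $U$.

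The function $g$ equals $0$, $z_1$ and $z_2$ on three nonempty open subsets of $U$. If $g$ were in $CALF$, one of these three linear functions would differ from both functions above. Its open set would then be covered by at most two hyperplanes, which is impossible. ∎

### B Proof of Proposition 2

Let $f=0$ on $C_1=\{x\le3\}$ and $f=1$ elsewhere. Take the points
$$(t,y_t),\qquad y_t=f(t)+0.9\,\varepsilon(-1)^t,\qquad t=1,\dots,7.$$
They are separable with $\delta$ equal to the norm of the constant function $1$. They even satisfy (A1), and (A2) when $\varepsilon$ is small.

We first show that a line through two of these points $\varepsilon$-fits no third. For $a<b<c$, put
$$\Delta=\left|y_b-\frac{(c-b)y_a+(b-a)y_c}{c-a}\right|.$$
The line through any two of the three points misses the third by $\Delta$, $\Delta\frac{c-a}{c-b}$ or $\Delta\frac{c-a}{b-a}$. It therefore suffices to show $\Delta>\varepsilon$.

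- If the three points belong to one class, the gaps $(b-a,c-b)$ are $(1,1)$, $(1,2)$ or $(2,1)$. Then $\Delta$ is $1.8\varepsilon$, $1.2\varepsilon$ or $1.2\varepsilon$, respectively.
- Otherwise their noiseless values are $(0,0,1)$ or $(0,1,1)$. Then $\Delta\ge\frac16-1.8\varepsilon>\varepsilon$.

The first loop of casCALR [6, Algorithm 2, Lines 2–16] cannot end while its working set $DS'$ is nonempty. For $d=1$, each pass samples two points of $DS'$. It either rejects them or deletes the points that their line $\varepsilon$-fits. Whatever the acceptance tests decide, a pass thus deletes zero or two points. Since $|DS'|$ starts at $7$, it stays odd. The algorithm either loops forever or is left with one point and cannot sample, so it never returns.

Stopping the loop after $M+1=2$ accepted lines would not repair it, because those lines $\varepsilon$-fit only four of the seven points. ∎
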